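# Sharp bias bounds for maximum likelihood, and lower bounds for EM, in under-specified Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Gaussian location mixture is fitted with too few components, maximum likelihood targets a Kullback-Leibler (KL) projection of the truth. Dwivedi, Ho, Khamaru, Wainwright and Jordan bounded the resulting bias in special cases and asked for optimal bounds. We answer this question for a known variance $\sigma^2$ and any fixed number $k\ge2$ of fitted components. Suppose that the true mixing measure is within 2-Wasserstein distance $\tau$ of a measure with $k$ atoms. With free weights, the worst-case bias has exact order $\tau+\sigma(\tau/\sigma)^{1/(2k-2)}$, in every dimension and without compactness assumptions. The lower bound comes from an explicit univariate mixture with $k+1$ components, on which every fixed point of EM has at least this bias. For bounded cluster centers, we also determine the minimax risk under such mis-specification, including its logarithmic factor. It shows that maximum likelihood is polynomially suboptimal when small true components may lie far away. For the symmetric two-component fit of Dwivedi et al., we prove the scalings suggested by their simulations, with optimal constants.

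## 1 Introduction

A mixture model often has fewer components than the population that it describes, because some subpopulations are rare or nearly coincide. Most guarantees for the expectation maximization (EM) algorithm, such as [1, 19], exclude this case. Under mis-specification, the likelihood is maximized at a KL projection of the true distribution. The fitted parameters are then meaningful only if this projection is close to the truth.

Dwivedi et al. [7] studied this bias for a symmetric two-component fit. They obtained a bound of order $\rho^{1/4}$ when one true component is split by a relative amount $\rho$, and of order $\omega^{1/8}$ when a third component has weight $\omega$. Their simulations suggested $\rho^2$ and $\omega$, and they left open the problem of finding a framework that gives optimal bounds. Their proofs suggest a general formulation. Both bounds come from an inequality of the form $\text{bias}\le C\tau^{1/4}$, where $\tau$ is the Wasserstein distance from the true mixing measure to the fitted class. What is the best inequality of this form, and can another estimator do better than maximum likelihood?

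Sharp results are known for $\tau=0$. The minimax Wasserstein rate for $k$ components is $n^{-1/(4k-2)}$ on the line [8, 18], with an additional term $(d/n)^{1/4}$ in dimension $d$ [6]. Separation-dependent refinements appear in [14]. For general mixing measures, the rate is logarithmic [5]. Under mis-specification, Wu and Yang [18] prove an oracle inequality for the density in total variation. Other work treats local optima with a wrong number of components [4] and the bias caused by a wrong variance [15]. Inserting the sharp inverse bound of [8] into the argument of [7] gives the exponent $1/(2k-1)$, with a constant depending on a compact parameter set. To our knowledge, neither the optimal exponent nor the minimax dependence on $\tau$ was known.

We address two questions.

- *Bias of the projection.* The optimal exponent is $1/(2k-2)$ for free weights and, for small $\tau$, it is $1/(k-1)$ for equal weights. The worst case consists of $k$ nearby components and one rare, distant component. No initialization of EM avoids this bias.
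- *Limits for all estimators.* With bounded cluster centers, the best exponent for an arbitrary estimator is $2/(2k-1)$, up to an explicit logarithmic gain. On the line, the well-specified rate can be retained exactly when $\tau\lesssim n^{-1/4}$. The maximum likelihood estimate (MLE) retains it exactly when $\tau\lesssim n^{-(k-1)/(2k-1)}$.

| Fit | Restrictions | Exact order of the worst-case $W_2$ error |
|---|---|---|
| KL projection, free weights | none | $\tau^{1/(2k-2)}$ |
| KL projection, equal weights | $\tau\le c$ | $\tau^{1/(k-1)}$ |
| MLE, free weights | $d=1$, bounded cluster centers | $n^{-1/(4k-2)}+\tau^{1/(2k-2)}$ |
| MLE, free weights | $d=1$, all true means bounded | $n^{-1/(4k-2)}+\tau^{2/(2k-1)}$ |
| Best estimator | $d\le n$, bounded cluster centers | $(d/n)^{1/4}+n^{-1/(4k-2)}+\tau+\dfrac{\tau^{2/(2k-1)}}{[\log(e+n\tau^4)]^{(2k-3)/(4k-2)}}$ |

**Table 1.** Main results for $\sigma=1$, fixed $k\ge2$ and $\tau\le1$.

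Section 2 describes the set-up. Section 3 treats the bias and Section 4 the finite-sample risk. Section 5 discusses the results, and Appendix A contains the proofs.

**Notation:** Positive constants $c,C$ may change from line to line. These constants, and those hidden in $\asymp$ and $O(\cdot)$, depend only on $k$, and also on $R$ for the results of Section 4. We write $W_p$ for the Wasserstein distance and $|\cdot|$ for the Euclidean norm. The density of $\mathcal N(0,\sigma^2I)$ is $\phi_\sigma$, with $\phi=\phi_1$, and $\Phi$ is the standard normal distribution function.

## 2 Problem set-up

For a mixing measure $G$ on $\mathbb R^d$, let $\mathbb P_G=G*\mathcal N(0,\sigma^2I)$, with density $p_G$. The data follow $\mathbb P_*=\mathbb P_{G_*}$, where $G_*$ has a finite second moment. Thus $X=U+\sigma Z$, where $U\sim G_*$ and $Z$ is an independent standard Gaussian. For $k\ge2$, we consider two fitted classes $\mathcal F$.

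- **Free weights:** $\mathcal F=\mathcal G_k$ consists of all probability measures with at most $k$ atoms. We set $m=2k-1$.
- **Equal weights:** $\mathcal F=\mathcal E_k$ consists of all measures $\frac1k\sum_{j=1}^k\delta_{\theta_j}$. We set $m=k$.

In each case, $m$ is the number of parameters when $d=1$. The level of mis-specification and the KL projection are
$$\tau(G_*):=\inf_{G\in\mathcal F}W_2(G_*,G),\qquad \bar G\in\arg\min_{G\in\mathcal F}\mathrm{KL}(\mathbb P_*,\mathbb P_G).$$
For free weights, $\tau(G_*)^2$ is the optimal $k$-means cost of the true means.

A projection always exists. Indeed, $\log p_G$ is bounded above, so by Fatou's lemma a subsequential limit of a likelihood-maximizing sequence attains at least the supremum. No mass escapes to infinity, since placing that mass at the origin would strictly increase the likelihood.

Given any coupling of $U$ with $V\sim G\in\mathcal F$, replacing $V$ by $\mathbb E[U\mid V]$ stays in $\mathcal F$ and does not increase the cost. Hence, for every $\tau>\tau(G_*)$, we can write
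$$U=V+\eta,\qquad V\sim G_0\in\mathcal F,\qquad \mathbb E[\eta\mid V]=0,\qquad \mathbb E|\eta|^2\le\tau^2, \tag{1}$$
with $Z$ independent of $(V,\eta)$. We call the atoms of $G_0$ the *cluster centers*.

### 2.1 EM algorithm for location mixtures

Let $\mathbb Q=\mathbb P_*$ for population EM, and let $\mathbb Q$ be the empirical measure of $n$ i.i.d. samples for sample EM. For $G=\sum_jw_j\delta_{\theta_j}$ with positive weights, the updates can be written in terms of Lindsay's gradient function [12]:
$$\Psi(\theta):=\mathbb E_{\mathbb Q}\Big[\frac{\phi_\sigma(X-\theta)}{p_G(X)}\Big],\qquad \theta_j\leftarrow\theta_j+\sigma^2\frac{\nabla\Psi(\theta_j)}{\Psi(\theta_j)},\qquad w_j\leftarrow w_j\Psi(\theta_j). \tag{2}$$
The weight update is omitted for equal weights. An EM step strictly increases the likelihood unless the parameters are a fixed point. In particular, every KL projection is a fixed point of population EM.

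## 3 Sharp bias bounds for an under-specified number of components

We begin with the model of [7], and then turn to general $k$.

### 3.1 Symmetric two-component fits

Let $d=1$, and fit the model $\frac12\mathcal N(-\theta,\sigma^2)+\frac12\mathcal N(\theta,\sigma^2)$ with $\theta\in\mathbb R$.

**Theorem 1.** *If $0<\mathbb EU^2<\infty$, then the KL projections are $\pm\bar\theta$ for a unique $\bar\theta>0$. For every $\sigma>0$,*
$$\mathbb E|U|\le\bar\theta\le(\mathbb EU^2)^{1/2}.$$
*If $U$ is bounded, then $\bar\theta$ tends to the lower bound as $\sigma\to0$ and to the upper bound as $\sigma\to\infty$.*

Evaluating the two moments gives the following replacements for Propositions 1 and 2 of [7].

**Corollary 1.** *Let $\theta^*>0$ and $\rho,\omega\in(0,1)$.*

*(a) If $G_*=\frac14\delta_{-\theta^*(1+\rho)}+\frac14\delta_{-\theta^*(1-\rho)}+\frac12\delta_{\theta^*}$, then*
$$0\le\bar\theta-\theta^*\le\big(\sqrt{1+\rho^2/2}-1\big)\theta^*.$$

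*(b) If $G_*=\frac{1-\omega}2(\delta_{-\theta^*}+\delta_{\theta^*})+\omega\delta_0$, then*
$$\big(1-\sqrt{1-\omega}\big)\theta^*\le\theta^*-\bar\theta\le\omega\theta^*.$$

*None of the four bounds can be improved uniformly in $\sigma$.*

So the bias is at most $\rho^2\theta^*/4$ in the first case. It lies between $\omega\theta^*/2$ and $\omega\theta^*$ in the second.

### 3.2 A mixture on which every EM fixed point is biased

General fits behave much worse. Let $d=\sigma=1$, let $A_h$ be uniform on $\{h,2h,\dots,kh\}$, and consider
$$G_*=(1-\epsilon)A_h+\epsilon\,\delta_L,\qquad \epsilon=B(h/L)^m,\qquad 1\le L\le 1/h. \tag{3}$$

**Theorem 2.** *For either fitted class, there are constants $B\ge1$ and $h_0>0$, depending only on $k$, such that the following hold for model (3) whenever $0<h\le h_0$.*

*(a) Every fixed point $G$ of population EM satisfies $W_1(G,G_*)\ge h/(16k)$. Every population EM sequence satisfies $\liminf_tW_1(G^t,G_*)\ge h/(16k)$.*

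*(b) For each $n\ge h^{-2m}$, with probability at least $0.9$, the same bounds hold for all fixed points and all sequences of sample EM. On this event, the first bound also holds for every MLE with atoms constrained to $[-R,R]$, for any $R\ge1$.*

Moving the last atom onto $A_h$ shows that $\tau(G_*)^2\le\epsilon L^2$. For $L=1/h$, this gives $\tau(G_*)\le\sqrt B\,h^{m-1}$, which is far smaller than the bias when $m\ge3$. The theorem applies even if EM is started at the best approximation to $G_*$.

The construction uses the connection between likelihood and moment matching for nearby components [9]. The distant atom adds $Bh^m$ to the $m$-th moment. Atoms in $[0,2kh]$ cannot supply this amount once $B$ is large.

### 3.3 The exact worst-case bias

Let $\mathsf B(\tau)$ be the supremum of $W_2(\bar G,G_*)$ over all $G_*$ on $\mathbb R^d$ with $\tau(G_*)\le\tau$ and over all their KL projections. The next result shows that model (3) is the worst case.

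**Theorem 3.** *Let $k\ge2$, $d\ge1$ and $\sigma>0$.*

*(a) For free weights and all $\tau>0$,*
$$\mathsf B(\tau)\asymp\tau+\sigma(\tau/\sigma)^{1/(2k-2)}.$$

*(b) For equal weights and $0<\tau\le c\sigma$,*
$$\mathsf B(\tau)\asymp\sigma(\tau/\sigma)^{1/(k-1)}.$$

*The constants depend only on $k$. The lower bounds are attained by measures with $k+1$ atoms.*

The upper bounds need no separation, minimum weight or bound on the means. They rest on a cancellation. Let $\sigma=1$, and suppose that the atoms of $\bar G$ and $G_0$ together have diameter $D\le1$. We show that the two densities differ by $O(\tau D)$. We also prove an inverse bound that contains the same factor $D$. Dividing it out improves the exponent from $1/m$ to $1/(m-1)$.

## 4 Finite-sample risk under mis-specification

We now set $\sigma=1$, use free weights, and fix $R\ge1$. Let $\mathcal C(\tau)$ be the set of $G_*$ that admit a decomposition (1) with $|V|\le R$. Only the cluster centers are bounded, so rare components may lie anywhere. Let $\mathcal C_b(\tau)$ be the subset for which $|U|\le R$ as well. Finally, let $\widehat G_n$ be any MLE over the measures in $\mathcal G_k$ supported on $[-R,R]$.

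**Theorem 4.** *For $d=1$, $n\ge1$ and $0\le\tau\le1$,*
$$\sup_{G_*\in\mathcal C(\tau)}\mathbb EW_2(\widehat G_n,G_*)\asymp n^{-\frac1{4k-2}}+\tau^{\frac1{2k-2}},\qquad \sup_{G_*\in\mathcal C_b(\tau)}\mathbb EW_2(\widehat G_n,G_*)\asymp n^{-\frac1{4k-2}}+\tau^{\frac2{2k-1}}.$$
*The lower bounds also hold for every estimator that returns a fixed point of sample EM.*

We compare this risk with that of the best estimator, which may have any number of atoms.

**Theorem 5.** *For $n\ge d\ge1$ and $0\le\tau\le1$,*
$$\inf_{\widetilde G}\sup_{G_*\in\mathcal C(\tau)}\mathbb EW_2(\widetilde G,G_*)\asymp\Big(\frac dn\Big)^{\frac14}+n^{-\frac1{4k-2}}+\tau+\frac{\tau^{\frac2{2k-1}}}{[\log(e+n\tau^4)]^{\frac{2k-3}{4k-2}}}. \tag{4}$$
*The upper bound is attained by an estimator with $k$ atoms that does not depend on $\tau$.*

At $\tau=0$, this is the rate of Doss et al. [6]. For fixed $d$ and $\tau=(\log n)^{-1/2}$, it is the deconvolution rate $(\log n)^{-1/2}$ of [5]. In between, maximum likelihood can lose a power of $n$. For $d=1$ and $\tau=n^{-1/4}$, its risk has order $n^{-1/(8k-8)}$, whereas the minimax risk has order $n^{-1/(4k-2)}$.

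## 5 Discussion

We have determined how far the bias bounds of [7] can be improved. For the symmetric fit, the scalings seen in simulations are correct. For general fits with free weights, a Hölder loss is unavoidable. The exponent $2/(2k-1)$ reflects the difficulty of the statistical problem. The further drop to $1/(2k-2)$ is caused by the sensitivity of the likelihood to rare, distant components.

Several questions remain. We have assumed a known variance and have not tracked the dependence of the constants on $k$. Theorem 4 is univariate. Our upper bounds for likelihood methods concern global maximizers, and we do not show that EM finds them. It would be interesting to know whether a trimmed version of EM attains the rate (4).

## References

[1] S. Balakrishnan, M. J. Wainwright, and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45, 2017.

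[2] T. T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics*, 38, 2010.

[3] X. Chen, D. M. Kane, E. Price, and Z. Song. Fourier-sparse interpolation without a frequency gap. In *FOCS*, 2016.

[4] Y. Chen, D. Song, X. Xi, and Y. Zhang. Local minima structures in Gaussian mixture models. arXiv:2009.13040.

[5] J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *Journal of Multivariate Analysis*, 122, 2013.

[6] N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51, 2023.

[7] R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, and M. I. Jordan. Theoretical guarantees for the EM algorithm when applied to mis-specified Gaussian mixture models. In *NeurIPS*, 2018.

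[8] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2018.

[9] A. Katsevich and A. S. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. *Communications on Pure and Applied Mathematics*, 76, 2023.

[10] S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. *IEEE Transactions on Information Theory*, 2025.

[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] B. G. Lindsay. The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 11, 1983.

[13] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Mathematical Journal*, 5, 1994.

[14] H. Nguyen, D. Le, A. Rinaldo, and N. Ho. On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.

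[15] V. Serov, A. Balanov, and T. Bendory. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448.

[16] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[17] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[18] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.

[19] J. Xu, D. Hsu, and A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. In *NeurIPS*, 2016.

## A Supplementary material

Section A.1 develops the inverse bounds. Section A.2 proves Theorems 1–3, and Section A.3 proves Theorems 4 and 5. By scaling, we take $\sigma=1$ unless stated otherwise.

### A.1 Inverse bounds for discrete measures

For a finite signed measure or an integrable function $\nu$, let $\varphi_\nu(t)=\int e^{it\cdot x}d\nu(x)$. On the line, set $[\nu]_T:=\sup_{|t|\le T}|\varphi_\nu(t)|$. Turán's lemma (see [13]) states that if $\nu$ has at most $N$ atoms on $\mathbb R$, then
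$$[\nu]_{T'}\le(C_0T'/T)^{N-1}[\nu]_T\qquad\text{for }0<T\le T', \tag{5}$$
where $C_0$ is an absolute constant. Growth bounds of this kind are used in sparse Fourier recovery [3]. As in [18], we control the transport cost one gap at a time.

Let $G,G'\in\mathcal G_k$ be measures on $\mathbb R$ whose atoms together are $z_1<\dots<z_N$. Define
$$\nu=G-G',\quad \nu_i=\nu|_{(-\infty,z_i]},\quad a_i=|\nu_i(\mathbb R)|,\quad g_i=z_{i+1}-z_i,\quad D=z_N-z_1.$$
The monotone coupling moves mass $a_i\le1$ across the $i$-th gap. The Cauchy-Schwarz inequality therefore gives
$$W_2^2(G,G')\le2k\sum_{i<N}a_ig_i^2,\qquad\text{where}\quad a_ig_i^2\le(a_ig_i^p)^{2/p}\ \text{ for every }p\ge2. \tag{6}$$
Since $p_G-p_{G'}$ has Fourier transform $e^{-t^2/2}\varphi_\nu(t)$, we also have
$$[\nu]_1\le e^{1/2}\|p_G-p_{G'}\|_{L^1}. \tag{7}$$

**Lemma 1.** *With the above notation, the following hold.*

*(a) Every Schwartz function $f$ satisfies $|\int f\,d\nu|\le C[\nu]_1\sum_{j=0}^{2k+1}\|f^{(j)}\|_{L^1}$.*

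*(b) If $0<g\le g_i$, then $a_i\le[\nu_i]_{1/g}\le C[\nu]_{1/g}$.*

*(c) For every $i$, $\ a_i(g_i\wedge1)^{2k-2}(D\wedge1)\le C[\nu]_1$.*

*(d) If $G,G'\in\mathcal E_k$, $[\nu]_1\le c$ and $a_i>0$, then $g_i^{k-1}(D\wedge1)\le C[\nu]_1$.*

*Proof.* (a) By (5), $|\varphi_\nu(t)|\le C(1+|t|)^{2k-1}[\nu]_1$. Integration by parts gives $|\varphi_f(t)|\le C(1+|t|)^{-2k-1}\sum_j\|f^{(j)}\|_{L^1}$. The claim follows by Fourier inversion.

(b) Rescale so that $g=1$. Fix a smooth $\chi$ supported on $[-1,1]$ with $\chi(0)=1$, and let $f(x)=1-\prod_{j\le i}(1-\chi(x-z_j))$. Then $\nu_i=f\nu$. The support of $f$ has measure at most $4k$, and its derivatives up to order $2k+1$ are bounded by $C$. Apply (a) to $e^{itx}f(x)$ for $|t|\le1$.

(c) Let $g_j$ be a largest gap. Put $b=g_j\wedge1\ge(D\wedge1)/(2k)$ and $\gamma=g_i\wedge1\le b$. Each of $\nu_j$ and $\nu-\nu_j$ has at most $2k-1$ atoms. We apply (b), then (5) to these two pieces, then (b) again, and finally (5) to $\nu$:
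$$a_i\le C[\nu]_{1/\gamma}\le C\Big(\frac b\gamma\Big)^{2k-2}\big([\nu_j]_{1/b}+[\nu-\nu_j]_{1/b}\big)\le C\Big(\frac b\gamma\Big)^{2k-2}[\nu]_{1/b}\le\frac{C[\nu]_1}{\gamma^{2k-2}\,b}.$$

(d) We adapt the classical perturbation argument for polynomial roots. Each $a_j$ is a multiple of $1/k$. For small $c$, part (b) thus forces $a_j=0$ whenever $g_j\ge1$. Cut the line at all such gaps, and consider the block that contains gap $i$. It has diameter at most $2k$. It contains the same number $s$ of atoms of $G$ and of $G'$, counted with multiplicity. By (b), the restriction $\nu'$ of $\nu$ to this block satisfies $[\nu']_1\le C[\nu]_1$.

Translate the midpoint of gap $i$ to the origin. Part (a) holds for $\nu'$ with the same proof. Applied to smoothly truncated monomials, it shows that the first $s$ power sums of the two sets of atoms differ by at most $C[\nu]_1$. By Newton's identities, so do the coefficients of the two monic polynomials with these roots.

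Let $Q$ be the polynomial having a root farthest from the origin. On the imaginary axis, $|Q|\ge(g_i/2)^{k-1}$ if $s<k$, and $|Q|\ge(g_i/2)^{k-1}D/2$ if $s=k$. On the circle $|z|=2k+1$, we have $|Q|\ge1$. If the claim failed for a large $C$, then Rouché's theorem on the left half-disc would give both polynomials the same number of negative roots. This contradicts $a_i>0$. □

The next lemma is a variant of the slicing bound in [6]. Write $G^v$ for the image of $G$ under $x\mapsto v\cdot x$.

**Lemma 2.** *For $G,G'\in\mathcal G_k$ on $\mathbb R^d$, there is a unit vector $v$ such that $|v\cdot(z-z')|\ge c|z-z'|$ for all $z,z'$ in the union of their supports. Consequently, $W_2(G,G')\le CW_2(G^v,G'^v)$.*

*Proof.* Draw $v$ uniformly from the unit sphere of a subspace of dimension at most $2k$ that contains the atoms. For a small $c$ depending only on $k$, each of the fewer than $2k^2$ inequalities fails with probability less than $1/(2k^2)$. When they all hold, the map is injective on the atoms. Every coupling then lifts, with its squared cost multiplied by at most $c^{-2}$. □

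### A.2 Proofs of the bias bounds

#### A.2.1 Proof of Theorem 1

The population log-likelihood has derivative $M(\theta)-\theta$, where $M(\theta)=\mathbb E[X\tanh(\theta X)]$. On $(0,\infty)$, the ratio $M(\theta)/\theta$ decreases strictly from $\mathbb EX^2>1$ to $0$. Hence there is a unique positive maximizer $\bar\theta$, and $M(\theta)-\theta$ has the sign of $\bar\theta-\theta$ for $\theta>0$.

Define the even function $\mu_\theta(u)=\mathbb E[(u+Z)\tanh(\theta(u+Z))]$, so that $M(\theta)=\mathbb E\mu_\theta(|U|)$. A correctly specified parameter is a fixed point of EM, so $\mu_\theta(\theta)=\theta$.

**Upper bound.** The expansion
$$x\tanh x=\sum_{j\ge0}\frac{2x^2}{x^2+\pi^2(j+1/2)^2}$$
shows that $q(y)=\sqrt y\tanh(\theta\sqrt y)$ is concave. Let $b_j=\mathbb Eq(\chi^2_{1+2j})$. For independent $S\sim\chi^2_{1+2j}$ and $E_1,E_2\sim\chi_2^2$, concavity gives
$$b_{j+2}-2b_{j+1}+b_j=\mathbb E[q(S+E_1+E_2)-q(S+E_1)-q(S+E_2)+q(S)]\le0.$$
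The noncentral chi-square representation gives $\mu_\theta(\sqrt y)=\mathbb Eb_N$ with $N\sim\mathrm{Poisson}(y/2)$. Its second derivative in $y$ is $\frac14\mathbb E[b_{N+2}-2b_{N+1}+b_N]\le0$. At $\theta=(\mathbb EU^2)^{1/2}$, Jensen's inequality now yields $M(\theta)\le\mu_\theta(\theta)=\theta$. Thus $\bar\theta\le\theta$.

**Lower bound.** Let $Y=\theta+Z$ and $\beta=\mu_\theta'(\theta)$. Then $\beta=\mathbb E[\tanh(\theta Y)+\theta Y\operatorname{sech}^2(\theta Y)]>0$, because the integrand is odd and is positive on $(0,\infty)$. Gaussian integration by parts gives $\beta=\mathbb E[Y^2\tanh(\theta Y)]-\theta^2<1$. Define
$$s(x)=x(\tanh(\theta x)-\beta)-\theta(1-\beta),\quad\text{so that}\quad \mathbb Es(u+Z)=\mu_\theta(u)-\theta-\beta(u-\theta).$$
The last expression and its derivative vanish at $u=\theta$. Hence $\mathbb E[s(Y)l(Y)]=0$ for every affine function $l$.

The function $s$ decreases on $(-\infty,0]$ to a negative value. It stays negative until $\tanh(\theta x)=\beta$, and then increases to infinity. So $s$ is negative on an interval $(x_1,x_2)$ and nonnegative elsewhere.

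Let $l$ be the affine function that agrees at $x_1$ and $x_2$ with the convex function $\Lambda(x)=\phi(x-u)/\phi(x-\theta)$. Then $s\cdot(\Lambda-l)\ge0$, and
$$\mathbb Es(u+Z)=\mathbb E[s(Y)(\Lambda-l)(Y)]\ge0.$$
Thus $\mu_\theta(u)\ge\theta+\beta(u-\theta)$ for all $u$. At $\theta=\mathbb E|U|$, we obtain $M(\theta)\ge\theta$, so $\bar\theta\ge\theta$.

**Limits.** For general $\sigma$, the fixed point equation gives $\bar\theta\le\mathbb E|X|\le\mathbb E|U|+\sigma$. This proves the first limit. For the second, let $t=\bar\theta/\sigma$, which is $O(1/\sigma)$ for fixed bounded $U$, and let $Y=U/\sigma+Z$. Expanding $\tanh$ gives
$$1=\mathbb E[Y\tanh(tY)]/t=1+\mathbb EU^2/\sigma^2-t^2+O(\sigma^{-4}),$$
with constants depending on $U$. Hence $\bar\theta^2\to\mathbb EU^2$. □

#### A.2.2 Proof of Theorem 2

In this proof, $c$ and $C$ do not depend on $B$. We choose $B$ first, and then $h_0$ small enough that $\epsilon\le1/2$ and $2kh<1$.

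Call $G\in\mathcal F$ *close* if $W_1(G,G_*)\le h/(16k)$. An optimal coupling then moves mass at most $1/(4k)$ by more than $h/4$. Each point $jh$ has $G_*$-mass at least $1/(2k)$. So a close $G$ has exactly one atom within $h/4$ of each $jh$, with weight at least $1/(4k)$. In particular, it has $k$ distinct atoms, all in $J=[0,2kh]$.

It suffices to show that no close fixed point exists. Indeed, a close constrained MLE is an interior stationary point, and hence a fixed point. Moreover, the close measures form a compact set on which the likelihood and the EM map are continuous. The likelihood converges along every EM sequence, so any close limit point is a fixed point.

**Stationarity equations.** Suppose that $G$ is a close fixed point. By (2), $\Psi'$ vanishes at its $k$ atoms. With free weights, $\Psi$ also equals one at these atoms, and Rolle's theorem supplies $k-1$ further zeros of $\Psi'$. In both cases, $\Psi'$ has $m$ distinct zeros in $J$.

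Consequently, for each $r=1,\dots,m$, there is $\xi_r\in J$ with $\Psi^{(r)}(\xi_r)=0$. With $H_r$ denoting the monic Hermite polynomial, this reads
$$\mathbb E_{\mathbb Q}f_r=0,\qquad f_r(x):=H_r(x-\xi_r)\Gamma_r(x),\qquad\Gamma_r(x):=\frac{\phi(x-\xi_r)}{p_G(x)}.$$
The derivative of $\log\Gamma_r$ is $\xi_r$ minus a weighted average of the atoms of $G$. Therefore
$$|(\log\Gamma_r)'|\le2kh\qquad\text{and}\qquad|\log\Gamma_r(x)|\le Ch(1+|x|). \tag{8}$$

We claim that
$$|\mathbb E_{\mathbb P_*}f_r|\le C\sqrt B\,h^m,\qquad r=1,\dots,m. \tag{9}$$
In the population case, the left side is zero. In the sample case, index $f_r$ by $(\xi_r/h,\theta_1/h,\dots,\theta_k/h)\in[0,2k]^{k+1}$ and by the weights in the simplex. By (8), $f_r$ and its first derivatives in these parameters are bounded by $\Lambda(x)=C(1+|x|)^me^{Ch|x|}$. Since $hL\le1$,
$$\mathbb E_{\mathbb P_*}\Lambda^2\le C(1+\epsilon L^{2m})\le CB.$$
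For a class with a bounded parameter set of fixed dimension, having envelope and Lipschitz constant $\Lambda$, the expected uniform deviation of sample means is at most $C(\mathbb E\Lambda^2/n)^{1/2}$ [16, Example 19.7 and Corollary 19.35]. Markov's inequality and $n\ge h^{-2m}$ now give (9), simultaneously for all close fixed points, with probability at least $0.9$.

**The nearby components.** Let $F_r(u)=\mathbb Ef_r(u+Z)$. Then
$$\int F_r\,dG=\int H_r(x-\xi_r)\phi(x-\xi_r)\,dx=0.$$
Gaussian integration by parts gives $F_r^{(j)}(u)=\mathbb E[f_r(u+Z)H_j(Z)]$, and (8) gives $|f_r(x)-H_r(x)|\le Che^{C|x|}$. Hence $F_r^{(j)}(0)=r!\,\mathbb 1\{j=r\}+O(h)$ for $j<m$, and $|F_r^{(m)}|\le C$ on $J$.

Set $\Delta_j=\int u^jd(A_h-G)$ and $\Delta=\max_{j<m}|\Delta_j|$. Taylor's theorem yields
$$\int F_r\,dA_h=\int F_r\,d(A_h-G)=\Delta_r\mathbb 1\{r<m\}+O(h\Delta+h^m). \tag{10}$$

**The distant component.** We have $\mathbb EH_r(u+Z)=u^r$. By (8), $|\Gamma_r(L+Z)/\Gamma_r(L)-1|\le Che^{C|Z|}$. Using $1\le L\le1/h$, we obtain
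$$F_r(L)=\Gamma_r(L)L^r(1+O(h)),\qquad c\le\Gamma_r(L)\le C. \tag{11}$$

**Conclusion.** Note that $\mathbb E_{\mathbb P_*}f_r=(1-\epsilon)\int F_r\,dA_h+\epsilon F_r(L)$ and $\epsilon L^r\le\epsilon L^m=Bh^m$. For $r<m$, relations (9)–(11) give $\Delta\le C(h\Delta+Bh^m)$. Thus $\Delta\le CBh^m$ for small $h$. For $r=m$, they then give
$$cBh^m\le C(hB+\sqrt B)h^m.$$
This is false when $B$ is large and $h$ is small, so no close fixed point exists. □

#### A.2.3 Proof of Theorem 3

**Lower bounds.** Suppose first that $\tau\le\sqrt Bh_0^{m-1}$. Use model (3) with $h=(\tau/\sqrt B)^{1/(m-1)}$ and $L=1/h$. Then $\tau(G_*)\le\tau$, and Theorem 2(a) gives the result for $d=1$.

For $d>1$, place $G_*$ on the first axis and write $x=(x_1,x_\perp)$. We have
$$p_{\bar G}(x)=\phi(x_\perp)\sum_jw_j\phi(x_1-\theta_{j1})\,e^{\theta_{j\perp}\cdot x_\perp-|\theta_{j\perp}|^2/2}.$$
By Jensen's inequality in $X_\perp$, moving the atoms orthogonally onto the first axis does not decrease the likelihood. The result is therefore a univariate KL projection, and its distance to $G_*$ is no larger than that of $\bar G$.

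For larger $\tau$, we have $\tau^{1/(m-1)}\le C\tau$. Dilate a uniform measure on $k+1$ points until $\tau(G_*)=\tau$. Its bias is at least $\tau$ by definition.

**Upper bounds.** By continuity of the bounds in $\tau$, we may assume (1). It suffices to bound $W_2(\bar G,G_0)$, and we may assume $\bar G\ne G_0$. Write $\bar{\mathbb P}=\mathbb P_{\bar G}$ and $\mathbb P_0=\mathbb P_{G_0}$, and write $\mathbb Pf$ for $\int f\,d\mathbb P$. Let $\mathcal D$ be the diameter of the union of the supports of $\bar G$ and $G_0$.

*Step 1: the densities are close.* Convexity of the KL divergence gives
$$\mathrm{KL}(\mathbb P_*,\bar{\mathbb P})\le\mathrm{KL}(\mathbb P_*,\mathbb P_0)\le\tau^2/2. \tag{12}$$
By Pinsker's inequality, $\|p_{\bar G}-p_{G_0}\|_{L^1}\le2\tau$.

Next let $\ell=\log(p_{\bar G}/p_{G_0})$. Its Hessian is the difference of the posterior covariance matrices of the atom under $\bar G$ and under $G_0$. Hence $\nabla^2\ell\preceq(\mathcal D^2/4)I$. With $Y=V+Z\sim\mathbb P_0$, we obtain
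$$\ell(X)\le\ell(Y)+\nabla\ell(Y)\cdot\eta+\mathcal D^2|\eta|^2/8. \tag{13}$$
The left side has nonnegative mean because $\bar G$ is a projection. The linear term has mean zero by (1). Thus $\mathrm{KL}(\mathbb P_0,\bar{\mathbb P})\le\mathcal D^2\tau^2/8$, and so $\|p_{\bar G}-p_{G_0}\|_{L^1}\le\mathcal D\tau/2$.

Choose $v$ by Lemma 2, and apply the notation of Section A.1 to $\nu=\bar G^v-G_0^v$. We have $D\ge c\mathcal D$, and taking marginals contracts the $L^1$ distance. Therefore (7) yields
$$[\nu]_1\le C\tau(D\wedge1). \tag{14}$$

*Step 2: cancelling the diameter.* For equal weights and $\tau\le c$, Lemma 1(d) and (14) give $g_i\le C\tau^{1/(k-1)}$ whenever $a_i>0$. Part (b) follows from (6).

For free weights, Lemma 1(c) and (14) give $a_i(g_i\wedge1)^{2k-2}\le C\tau$. Hence
$$a_ig_i^2\le C\tau^{1/(k-1)}\qquad\text{whenever }g_i\le2. \tag{15}$$

*Step 3: long gaps.* Suppose that $g=g_i>2$, and translate so that the midpoint of this gap is zero. Let $I(x)=\mathbb 1\{v\cdot x>0\}$. Let $\psi(x)$ be the posterior probability under $\bar G$ that the atom $\theta$ satisfies $v\cdot\theta>0$. The fixed point equation for the weights in (2) gives $\mathbb P_*\psi=\bar{\mathbb P}\psi$.

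The function $u=I-\psi$ satisfies $|u|\le1$. Moreover, $\bar{\mathbb P}|u|\le e^{-g^2/8}$, since this is the probability that an observation and its atom lie on opposite sides of the midpoint. For $|\lambda|\le g^2/16$, it follows that
$$\log\bar{\mathbb P}e^{\lambda u}\le\lambda\bar{\mathbb P}u+\tfrac12\lambda^2e^{|\lambda|}\bar{\mathbb P}u^2\le\lambda\bar{\mathbb P}u+\tfrac12\lambda^2e^{-g^2/16}.$$
We combine this with (12) and the variational inequality $\lambda\mathbb P_*u\le\mathrm{KL}(\mathbb P_*,\bar{\mathbb P})+\log\bar{\mathbb P}e^{\lambda u}$. Taking $\lambda=\pm(\tau\wedge1)g^2/16$ gives
$$|(\mathbb P_*-\bar{\mathbb P})I|=|(\mathbb P_*-\bar{\mathbb P})u|\le C(\tau+\tau^2)/g^2. \tag{16}$$

Since $|v\cdot V|\ge g/2$, splitting according to whether $|\eta|\le g/4$ gives
$$|(\mathbb P_*-\mathbb P_0)I|\le\mathbb E|\Phi(v\cdot U)-\Phi(v\cdot V)|\le\tau\phi(g/4)+16\tau^2/g^2. \tag{17}$$

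Finally, $(\bar{\mathbb P}-\mathbb P_0)I=\nu((0,\infty))+\int r\,d\nu$, where $r(z)=\Phi(z)-\mathbb 1\{z>0\}$. Multiply $r$ by a smooth cutoff that vanishes for $|z|\le(g-1)/2$ and equals one for $|z|\ge g/2$. This leaves the integral unchanged. By Gaussian decay, the derivatives of the product up to order $2k+1$ have $L^1$ norm at most $C/g^2$. Lemma 1(a) and (14) give $|\int r\,d\nu|\le C\tau/g^2$.

Since $a_i=|\nu((0,\infty))|$, combining this bound with (16) and (17) shows that $a_ig_i^2\le C(\tau+\tau^2)$. Together with (6), (15) and Lemma 2, this yields
$$W_2^2(\bar G,G_0)\le C(\tau^{1/(k-1)}+\tau+\tau^2)\le C(\tau^{1/(k-1)}+\tau^2),$$
which proves part (a). □

### A.3 Proofs of the risk bounds

We use the lower bound of Doss et al. [6, Theorem 1.1]. For $k\ge2$, fixed $R$ and $n\ge d$, it states that
$$\inf_{\widetilde G}\sup_{G_*\in\mathcal C(0)}\mathbb EW_1(\widetilde G,G_*)\ge c\big((d/n)^{1/4}+n^{-1/(4k-2)}\big). \tag{18}$$
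Note that $\mathcal C(0)\subset\mathcal C_b(\tau)\subset\mathcal C(\tau)$ and $W_1\le W_2$. Throughout this section, $m=2k-1$.

#### A.3.1 Proof of Theorem 4

**Lower bounds.** In model (3), merge the atoms $L$ and $kh$ into one cluster. Its center is at most $kh+2k\epsilon L\le1$ for small $h$, and $\mathbb E\eta^2\le\epsilon L^2$. For small $c$, we therefore obtain

- a member of $\mathcal C(\tau)$ by taking $h=c\tau^{1/(2k-2)}$ and $L=1/h$;
- a member of $\mathcal C_b(\tau)$ by taking $h=c\tau^{2/(2k-1)}$ and $L=1$.

If $h\ge n^{-1/(4k-2)}$, Theorem 2(b) gives the claim. Otherwise it follows from (18).

**Upper bounds.** Let $\nu=\widehat G_n-G_0$, $\Delta=[\nu]_1$ and $\ell=\log(p_{\widehat G_n}/p_{G_0})$. By (7) and Pinsker's inequality, $-\mathbb P_0\ell\ge c\Delta^2$.

For $G$ supported on $[-R,R]$, write $p_G=\phi\,q_G$ with $q_G(x)=\int e^{ux-u^2/2}dG(u)$. The functions $1/q_G$, $q_G$, $q_G'$ and $q_G''$ are bounded in absolute value by $Ce^{C|x|}$. Apply Lemma 1(a) to $u\mapsto u^je^{ux-u^2/2}$, smoothly truncated outside $[-R,R]$. It gives $|q^{(j)}_{\widehat G_n}(x)-q^{(j)}_{G_0}(x)|\le C\Delta e^{C|x|}$ for $j\le2$. Consequently,
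$$|\ell'(x)|+|\ell''(x)|\le C\Delta e^{C|x|}. \tag{19}$$

Write $X_i=Y_i+\eta_i$ with $Y_i=V_i+Z_i$. Define $J_y(x)=\mathbb 1\{0\le y<x\}-\mathbb 1\{x\le y<0\}$, and
$$\alpha(y)=\frac1n\sum_iJ_y(Y_i)-\mathbb EJ_y(Y),\qquad\beta(y)=\frac1n\sum_i\eta_iJ_y(Y_i),\qquad\bar\eta=\frac1n\sum_i\eta_i.$$
All three are centered averages. Since $Z$ is independent of $(V,\eta)$ and $\tau\le1$, both $\mathbb E\alpha(y)^2$ and $\mathbb E\beta(y)^2$ are at most $\mathbb P(|Z|\ge|y|-R)/n$.

Every smooth $f$ satisfies $f(x)=f(0)+\int f'(y)J_y(x)\,dy$. Hence (19) gives
$$\frac1n\sum_i\big(\ell(Y_i)+\ell'(Y_i)\eta_i\big)-\mathbb P_0\ell=\int\ell'\alpha+\ell'(0)\bar\eta+\int\ell''\beta\le\Delta\zeta,$$
where $\zeta=C|\bar\eta|+C\int e^{C|y|}(|\alpha(y)|+|\beta(y)|)\,dy$ satisfies $\mathbb E\zeta\le C/\sqrt n$.

By the definition of the MLE, $\sum_i\ell(X_i)\ge0$. Averaging the Taylor bound (13), which holds for this $\ell$ with $\mathcal D=D$, we obtain
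$$c\Delta^2\le\Delta\zeta+D^2s_n^2/8,\qquad s_n^2:=\frac1n\sum_i\eta_i^2.$$
Thus $\Delta\le C(\zeta+Ds_n)$. Since $g_i\le D\le2R$, Lemma 1(c) gives $a_ig_i^{2k-2}D\le C\Delta$. So each gap satisfies either $a_ig_i^{2k-1}\le C\zeta$ or $a_ig_i^{2k-2}\le Cs_n$. By (6),
$$W_2(\widehat G_n,G_0)\le C\big(\zeta^{1/(2k-1)}+s_n^{1/(2k-2)}\big).$$
Jensen's inequality and $W_2(G_0,G_*)\le\tau$ prove the first upper bound.

On $\mathcal C_b(\tau)$, we have $|\eta|\le2R$. By (19), the Taylor remainder in (13) is then at most $C\Delta\eta^2e^{C|Z|}$. The same argument gives $\mathbb E\Delta\le C(n^{-1/2}+\tau^2)$. Since $a_ig_i^{2k-1}\le C\Delta$, the second upper bound follows from (6). □

#### A.3.2 Proof of the upper bound in Theorem 5

The estimate $\delta_0$ has bounded risk, so we may assume that there are two independent samples of size $n$. As in [6], the first sample is used to reduce the dimension.

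**Dimension reduction.** Let $S=\frac1n\sum_iX_iX_i^\top-I$ and $S_0=\mathbb EVV^\top$, and expand $X_i=Y_i+\eta_i$. There are three contributions to the operator norm of $S-S_0$.

- The vector $Y$ is sub-Gaussian with norm at most $C$. For $n\gtrsim d$, its empirical second moment matrix has expected error at most $C\sqrt{d/n}$ [17, Remark 5.40].
- The matrix $\frac1n\sum_i\eta_iY_i^\top$ is centered. Its expected squared Frobenius norm is at most $\tau^2(R^2+d)/n$.
- The positive semidefinite matrix $\frac1n\sum_i\eta_i\eta_i^\top$ has expected trace at most $\tau^2$.

Hence $\mathbb E\|S-S_0\|_{\rm op}\le C\sqrt{d/n}+\tau^2$.

Let $\Pi$ be the orthogonal projector onto the span $H$ of the top $k\wedge d$ eigenvectors of $S$. Since $S_0$ has rank at most $k$, Weyl's inequality gives $v^\top S_0v\le2\|S-S_0\|_{\rm op}$ for every unit vector $v\perp H$. Let $G_1$ be the image of $G_0$ under $\Pi$. Then
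$$W_2^2(G_0,G_1)\le\operatorname{tr}\big((I-\Pi)S_0(I-\Pi)\big)\le2k\|S-S_0\|_{\rm op}.$$
Therefore $\mathbb EW_2(G_*,G_1)\le C((d/n)^{1/4}+\tau)$.

**The estimator.** Condition on $H$. From the second sample, form $\widetilde\varphi(t)=e^{|t|^2/2}\frac1n\sum_le^{it\cdot X_l}$. Let $\widetilde G$ attain the smallest value of $s\ge n^{-1/4}$ such that
$$|\widetilde\varphi(t)-\varphi_G(t)|\le s^2|t|^2+s\,n^{-1/4}e^{|t|^2}\qquad\text{for all }t\in H, \tag{20}$$
where $G$ ranges over the members of $\mathcal G_k$ supported on $\{x\in H:|x|\le R\}$. A minimizer exists by compactness, and its definition does not involve $\tau$.

Symmetrization and the contraction inequality [11, Theorem 4.12] give, for each $j\ge1$,
$$\mathbb E\sup_{t\in H,\,|t|\le j}\Big|\frac1n\sum_le^{it\cdot X_l}-\mathbb Ee^{it\cdot X}\Big|\le Cj\sqrt{\mathbb E|\Pi X|^2/n}\le\frac{Cj}{\sqrt n}.$$
Summing over the shells $j-1\le|t|\le j$ shows that
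$$\xi:=\sqrt n\,\sup_{t\in H}e^{-|t|^2}|\widetilde\varphi(t)-\varphi_{G_*}(t)|$$
satisfies $\mathbb E\xi\le C$. By (1), $|\varphi_{G_*}(t)-\varphi_{G_1}(t)|\le\tau^2|t|^2/2$ for $t\in H$. So $G_1$, and hence also $\widetilde G$, satisfies (20) with $s=(1+\xi)s_1$, where $s_1=\tau\vee n^{-1/4}$.

**Inversion.** Put $T^2=1+\log(s_1n^{1/4})\asymp\log(e+n\tau^4)$, so that $n^{-1/4}e^{T^2}\le es$. Choose $v\in H$ by Lemma 2, and let $\nu=\widetilde G^v-G_1^v$. By (20), $[\nu]_t\le Cs^2(1+t^2)$ for $t\le T$.

If $1/T\le g_i\le2R$, then Lemma 1(b) gives $a_ig_i^2\le Cs^2$. If $g_i<1/T$, then Lemma 1(b) and (5) give $a_ig_i^m\le Cs^2T^{2-m}$. By (6) and Lemma 2,
$$W_2(\widetilde G,G_1)\le C(1+\xi)\big(s_1+s_1^{2/m}T^{-(m-2)/m}\big).$$
Taking expectations yields the upper bound in (4). □

#### A.3.3 Proof of the lower bound in Theorem 5

The first two terms follow from (18). For the other two, we use Le Cam's two-point method with measures on the first axis. We may thus take $d=1$ and $\tau>0$.

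**The term $\tau$.** With $\epsilon=1/(2n)$, compare $\delta_0$ with $(1-\epsilon)\delta_0+\frac\epsilon2(\delta_{-\tau/\sqrt\epsilon}+\delta_{\tau/\sqrt\epsilon})$. Both measures lie in $\mathcal C(\tau)$, and their $W_2$ distance is $\tau$. The laws of the samples have total variation distance at most $1/2$. The risk is therefore at least $c\tau$.

**The last term.** We start from two moment-matched measures and correct their low frequencies. Related Fourier constructions appear in [2, 10]. Let $\lambda^{-2}=C_1\log(e+n\tau^4)$, with $C_1\ge1$ chosen below. The last term of (4) has the order of
$$h:=c_1\lambda(\tau/\lambda)^{2/m},$$
where $c_1$ is a small constant. If $\tau>\lambda$, then $h\le\tau$, and the previous bound suffices. So assume $\tau\le\lambda$, which gives $2kh\le\lambda\le1$ for small $c_1$. The constants $c,C$ below do not depend on $c_1$ or $C_1$.

Let $N\sim\mathrm{Binomial}(m,1/2)$. Let $K_0$ and $K_1$ be the laws of $hN$ conditioned on $N$ being even and odd, respectively. Each has $k$ atoms, their first $m-1$ moments agree, and $W_2(K_0,K_1)\ge h$. By Taylor's theorem, every smooth $q$ satisfies
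$$|q*(K_0-K_1)(x)|\le Ch^m\sup_{0\le y\le2kh}|q^{(m)}(x-y)|. \tag{21}$$

Fix a real, even Schwartz function $\kappa_0$ such that $0\le\varphi_{\kappa_0}\le1$, with $\varphi_{\kappa_0}=1$ on $[-1,1]$. Define
$$\kappa(x)=\lambda^{-1}\kappa_0(x/\lambda)e^{-10x^2},\qquad f=\kappa*(K_0-K_1).$$
Then $\int f=0$. Since $|\kappa^{(m)}(x)|\le C\lambda^{-m-1}(1+|x|/\lambda)^{-4}$, inequality (21) gives
$$\int(1+x^2/\lambda^2)|f(x)|\,dx\le C(h/\lambda)^m.$$
With $b=\int f_+=\int f_-$, the two hypotheses are the probability measures
$$G^{(0)}=\frac{K_0+f_-(x)\,dx}{1+b},\qquad G^{(1)}=\frac{K_1+f_+(x)\,dx}{1+b}.$$

*Membership and separation.* Moving only the continuous parts gives
$$W_2^2(G^{(j)},K_j)\le C\lambda^2(h/\lambda)^m=Cc_1^m\tau^2.$$
The weights of $K_j$ are at least $4^{-k}$. Centering this coupling as in (1) therefore moves each atom by at most $Cc_1^{m/2}$. Hence $G^{(j)}\in\mathcal C(\tau)$ for small $c_1$.

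Since $m\ge3$, we also have $C\lambda^2(h/\lambda)^m\le Cc_1h^2\le h^2/16$. It follows that $W_2(G^{(0)},G^{(1)})\ge h/2$.

*Indistinguishability.* With $q=\phi-\kappa*\phi$, we have
$$p_{G^{(0)}}-p_{G^{(1)}}=\frac{q*(K_0-K_1)}{1+b}.$$
We bound $q^{(m)}$ in two ways. First, $\varphi_\kappa(t)=\mathbb E\varphi_{\kappa_0}(\lambda(t+\sqrt{20}Z))$, so Fourier inversion gives
$$|q^{(m)}(x)|\le\int|t|^me^{-t^2/2}\,\mathbb P\big(|t+\sqrt{20}Z|>1/\lambda\big)\,dt\le Ce^{-c/\lambda^2}.$$
Second,
$$|q^{(m)}(x)|\le|\phi^{(m)}(x)|+\|\kappa_0\|_{L^1}\sup_ye^{-10y^2}|\phi^{(m)}(x-y)|\le Ce^{-2x^2/5}.$$
The geometric mean of these bounds, with weights $1/6$ and $5/6$, gives $|q^{(m)}(x)|\le Ce^{-c/\lambda^2}e^{-x^2/3}$.

We also have $p_{G^{(1)}}(x)\ge ce^{-(|x|+1)^2/2}$. Together with (21) and $h^{2m}\le\tau^4$, these estimates yield
$$\chi^2(\mathbb P_{G^{(0)}},\mathbb P_{G^{(1)}})\le Ch^{2m}e^{-c/\lambda^2}\le C\tau^4(e+n\tau^4)^{-cC_1}.$$
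For $C_1\ge1/c$, the right side is at most $C/n$. The laws of the two samples then have KL divergence at most $C$, so their total variation distance is at most $1-e^{-C}/2$. Le Cam's method gives a risk of at least $ch$, which completes the proof. □
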